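\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\vep}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title[Distance covariance for one pair of random fields]
{Distance covariance for a single pair of random fields at arbitrary locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

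\begin{abstract}
We test the independence of two $[0,1]$-valued random fields $X,Y$ which are
observed only once, at $p$ arbitrary locations. Suppose $Y$ is stochastically
continuous and isotropic, on $\R^d$ with $d\ge2$ or on the sphere. Then the sample
distance covariance, divided by a maximal radial periodogram, gives a test which
keeps its level in finite samples without any mixing condition. Under weakly
dependent alternatives it detects a distance covariance of order $1/p$ between
$X(u)$ and $Y(u)$, uniformly over all configurations of the locations. This order
is optimal. If $Y$ only has stationary two-point distributions, the configuration
matters. For alternatives that are independent across locations we determine the
minimax rate on every configuration in terms of a Fourier interpolation norm.
Along an infinite sequence of locations, a test consistent against all these
alternatives exists if and only if the locations do not form a Sidon set.\\
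Keywords: Distance covariance, random field, independence test, isotropy,
minimax rate, Sidon set
\end{abstract}
\subjclass{Primary 62G10, 62M40; Secondary 62C20, 60G60, 43A46}
\maketitle

\section{Introduction to the model}
\subsection{Distance covariance and literature review}
Let $(X_i,Y_i)$, $i=1,2,3$, be iid with distribution function $F$ on $[0,1]^2$.
The {\em distance covariance} of Sz\'ekely et al.\ \cite{SRB}, with exponent one
and without the square root, is
\begin{align*}
T(F)={}&\E[|X_1-X_2||Y_1-Y_2|]+\E[|X_1-X_2|]\,\E[|Y_1-Y_2|]\\
&-2\,\E[|X_1-X_2||Y_1-Y_3|].
\end{align*}
Inserting $|x-x'|=\int_0^1(\1(x\le s)-\1(x'\le s))^2ds$, one gets the familiar formula
\begin{equation}\label{eq:T}
T(F)=4\int_0^1\!\!\int_0^1C_F^2(s,t)\,ds\,dt,\qquad C_F(s,t)=F(s,t)-F(s,1)F(1,t).
\end{equation}
Thus $T(F)=0$ characterizes independence. Real-valued data can be mapped into
$[0,1]$ by a fixed one-to-one transformation. This does not affect independence
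and requires no moments; $T(F)$ then refers to the transformed values.

Dehling et al.\ \cite{DMMST} developed distance covariance tests for discretized
processes. Matsui et al.\ \cite{MMRT} extended them to random fields observed on a
lattice or at random locations. Both papers need a growing number of iid copies
of $(X,Y)$. In the meteorological application of \cite{MMRT}, for example,
consecutive monthly maps have to be treated as iid. Very often, however, there is
just one map of each variable, recorded at an irregular network of stations.

With one realization, autocorrelation can make independent fields look dependent,
a difficulty known since Yule \cite{Yule}. The usual remedies in spatial statistics
are approximate. They estimate an effective sample size \cite{CRH,Dut}, or use
random shifts with an edge or variance correction \cite{MDGM,WKMMP}.
Harris \cite{Harris} gave a shift test which is valid in finite samples as soon as
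one of two time series is stationary. It needs many translates of a large block
inside the observation set, and an irregular network may contain none.
M\"uller and Watson \cite{MW} treat means and regression coefficients at irregular
locations. Their guarantees are asymptotic under weak correlation, or hold for a
restricted class of Gaussian models. On the negative side, standard
autocorrelation robust tests can have size one over large classes of stationary
errors \cite{PP}, and full independence of two jointly ergodic processes cannot be
decided consistently \cite{Yao}.

In this paper we ask on which networks a symmetry of one field is, by itself,
enough for a valid and powerful test. We answer this question for the two standard
hypotheses of geostatistics: isotropy and two-point stationarity.

\subsection{Distance covariance for one realization}\label{sec:test}
A {\em network} is a set $S=\{u_1,\dots,u_p\}$ of $p\ge2$ distinct locations. Random
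locations independent of the fields are covered by conditioning, as in \cite{MMRT}.
We observe $(X_j,Y_j)=(X(u_j),Y(u_j))\in[0,1]^2$, $j\le p$, and write
\[
x^s=(\1(X_j\le s))_{j\le p},\qquad y^t=(\1(Y_j\le t))_{j\le p}.
\]
Throughout, $\alpha\in(0,1)$ is the level, $g$ is a standard Gaussian vector in
$\R^p$, and $\vep$ is uniform on $\{-1,1\}^p$. We write $|\cdot|$ for the Euclidean
norm and $\circ$ for the componentwise product. The letter $c$ stands for positive
constants which may change from line to line and depend at most on the dimension
$d$ of the index space.

Let $\cR$ be a family of $p\times p$ correlation matrices containing the matrix with
all entries one. It defines the seminorm
\[
\|w\|=\sup_{R\in\cR}(w^\top Rw)^{1/2}\ge\Big|\sum_jw_j\Big|,\qquad w\in\R^p.
\]
Each null hypothesis in this paper implies the following one for a suitable $\cR$.
\begin{itemize}
\item[$H(\cR)$] $X$ and $Y$ are independent. For every $t$ the components of $y^t$
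have a common mean $q_t$, and its covariance matrix is $q_t(1-q_t)R_t$ with $R_t$ in
the closed convex hull of $\cR$.
\end{itemize}
The law of $X$ is unrestricted; it may even be degenerate.

Given probability weights $a=(a_1,\dots,a_p)$, let $F_a$ be the distribution with mass
$a_j$ at $(X_j,Y_j)$. Put
\begin{equation}\label{eq:w}
w^s_j=a_j\,(x^s_j-\ip a{x^s}),\qquad M_a=\sup_{R\in\cR}\int_0^1(w^s)^\top R\,w^s\,ds.
\end{equation}
Note that $C_{F_a}(s,t)=\ip{w^s}{y^t}$. The {\em periodogram test} rejects independence if
\begin{equation}\label{eq:test}
T(F_a)>M_a/\alpha .
\end{equation}
For equal weights, $T(F_a)$ is the ordinary sample distance covariance, and
\[
M_a=\sup_{R\in\cR}\Big(-\frac1{2p^2}\sum_{j,k}A_{jk}R_{jk}\Big),
\]
where $(A_{jk})$ is the doubly centered version of the matrix $(|X_j-X_k|)$.

\begin{lemma}\label{lem:level}
Assume $H(\cR)$. Let $w^s\in\R^p$ be any function of $x^s$ with $\sum_jw^s_j=0$. Then
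\[
\E\Big[4\int_0^1\!\!\int_0^1\ip{w^s}{y^t}^2\,ds\,dt\,\Big|\,X\Big]
\le\sup_{R\in\cR}\int_0^1(w^s)^\top R\,w^s\,ds .
\]
In particular, the test \eqref{eq:test} has level $\alpha$.
\end{lemma}
\begin{proof}
Given $X$, the variable $\ip{w^s}{y^t}$ is centered and has variance at most
$(w^s)^\top R_tw^s/4$. Integrate first in $s$ and then in $t$. The last statement
follows from Markov's inequality, applied conditionally on $X$.
\end{proof}

By an {\em alternative} we mean a law of the data under which all pairs $(X_j,Y_j)$
have the same distribution $F$, and $T(F)>0$. Its spatial dependence is described by
the centered vectors
\[
\zeta^{s,t}=\big(\1(X_j\le s,Y_j\le t)-F(s,t)\big)_{j\le p}.
\]
Our condition of weak dependence is the following.
\begin{itemize}
\item[(C$_K$)] $\E[\exp\ip\theta{\zeta^{s,t}}]\le\exp(K|\theta|^2/8)$ for all
$\theta\in\R^p$ and $s,t\in[0,1]$.
\end{itemize}
If the pairs are independent we speak of an {\em iid alternative}. It satisfies
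(C$_1$) by Hoeffding's lemma. We write $F_\rho$ for the law on $\{0,1\}^2$ with
uniform margins and correlation $\rho$. By \eqref{eq:T}, $T(F_\rho)=\rho^2/4$.

\begin{lemma}\label{lem:power}
Under any alternative, the test \eqref{eq:test} has type II error at most
\[
\frac{160\,\Delta}{\alpha\,T(F)},\qquad\text{where}\quad
\Delta=\sup_{s,t}\E\big[\|a\circ\zeta^{s,t}\|^2\big].
\]
Under {\rm(C$_K$)} we have $\Delta\le c\,K\,G(a)^2$, where $G(a)=\E[\|a\circ g\|]$.
\end{lemma}
\begin{proof}
Write $T=T(F)$. We have
\[
|C_{F_a}(s,t)-C_F(s,t)|\le|\ip a{\zeta^{s,t}}|+|\ip a{\zeta^{s,1}}|+|\ip a{\zeta^{1,t}}|,
\]
and each term on the right has second moment at most $\Delta$. By \eqref{eq:T}, the
triangle inequality in $L^2([0,1]^2)$ and Markov's inequality,
$\P(T(F_a)<T/4)\le144\Delta/T$.

Next, $w^s=a\circ\zeta^{s,1}-\ip a{\zeta^{s,1}}a$ and $\|a\|\le1$. Hence
$\|w^s\|\le2\|a\circ\zeta^{s,1}\|$, $\E[M_a]\le4\Delta$ and
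$\P(M_a\ge\alpha T/4)\le16\Delta/(\alpha T)$. Outside these two events the test rejects.

For the second statement we use Talagrand's comparison theorem: if a random vector
$\zeta$ satisfies the inequality in (C$_K$), then $\E[N(\zeta)^2]\le cK(\E[N(g)])^2$ for
every seminorm $N$ on $\R^p$, with a universal constant $c$. This is the majorizing
measure theorem \cite{Tal} combined with the generic chaining tail bound; see
\cite[Sections 8.5, 8.6]{Ver}. Take $N(z)=\|a\circ z\|$.
\end{proof}

\subsection{Results and organization of the paper}
\begin{enumerate}
\item[(i)] In Section~\ref{sec:iso} the field $Y$ is isotropic under the null
hypothesis, in dimension $d\ge2$. Theorem~\ref{thm:iso} shows that the periodogram
test detects $T(F)$ of order $K/p$ under (C$_K$), {\em on every network} and without
knowledge of $K$. For fixed $K$ this order could not be improved even if the data
were known to be iid.
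\item[(ii)] In Section~\ref{sec:stat} the field $Y$ only has stationary two-point
distributions. We attach to every network an effective sample size $n(S)$, and
Theorem~\ref{thm:stat} shows that the minimax rate for iid alternatives is $1/n(S)$.
Corollary~\ref{cor:sidon} identifies the infinite networks without a consistent test
as the Sidon sets.
\end{enumerate}
The table gives the order of the smallest detectable $T(F)$ for iid alternatives, at
fixed level and power. Its first two columns are the two designs of \cite{MMRT}.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Null hypothesis on $Y$&full lattice&uniform locations&any network\\\hline
isotropic, $d\ge2$&$1/p$&$1/p$&$1/p$\\
two-point stationary&$1/p$&$1$&$1/n(S)$\\\hline
\end{tabular}
\end{center}
Sections~\ref{sec:proofiso} and \ref{sec:proofstat} contain the proofs of the two
underlying propositions. The Appendix treats subsets of a lattice.

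All power statements concern the dependence between $X(u)$ and $Y(u)$ at a common
location. We do not claim power against every form of dependence between the fields.
The tests are conservative, and optimality refers to rates, not to constants.

\section{Isotropic random field at arbitrary locations}\label{sec:iso}
\subsection{Technical conditions}
We work under the following null hypothesis.\\[2mm]
{\bf Condition (A): isotropy.} $X$ and $Y$ are independent. For every $t$, the field
$\1(Y(u)\le t)$ has constant mean and covariance function $r_t(u,v)+c_t\1(u=v)$,
where $c_t\ge0$ and a specified one of the following holds.
\begin{enumerate}
\item[(A1)] {\em Euclidean space.} $u,v\in\R^d$, $d\ge2$, and
$r_t(u,v)=\phi_t(|u-v|)$, where $\phi_t(|\cdot|)$ is continuous and positive definite
on $\R^d$.
\item[(A2)] {\em Geometric anisotropy.} As in (A1), but $r_t(u,v)=\phi_t(|L(u-v)|)$ for
an unknown $d\times d$ matrix $L$.
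\item[(A3)] {\em Sphere.} $u,v$ lie on the unit sphere of $\R^3$, and $r_t$ is a
continuous covariance function depending only on $\ip uv$. Here we put $d=2$.
\end{enumerate}
No decay and no modulus of continuity is required of $r_t$.

Let $\Omega_d(x)=\E[\cos(xU_1)]$, where $U$ is uniform on the unit sphere of $\R^d$.
In particular, $\Omega_2$ is the Bessel function $J_0$. Let $P_\ell$ be the Legendre
polynomials. In the three cases we let $\cR$ consist of the identity matrix and the
matrices with entries
\begin{equation}\label{eq:fam}
\Omega_d(\lambda|u_j-u_k|),\qquad\Omega_d(|L(u_j-u_k)|),\qquad P_\ell(\ip{u_j}{u_k}),
\end{equation}
respectively, where $\lambda\ge0$, $L\in\R^{d\times d}$ and $\ell=0,1,\dots$.
By Schoenberg's theorems \cite{Sch1,Sch2}, continuous isotropic covariance functions
are non-negative mixtures of the functions $\Omega_d(\lambda|u-v|)$ on $\R^d$, and of
the functions $P_\ell(\ip uv)$ on the sphere. Hence (A) implies $H(\cR)$. Under (A1),
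$M_a$ is the maximum over $\lambda$ of a periodogram of $X$ averaged over the
frequencies of length $\lambda$.

The next result says that the families \eqref{eq:fam} are small, whatever the network.
Write $D(R,R')^2=p^{-2}\sum_{j,k}(R_{jk}-R'_{jk})^2$.

\begin{proposition}\label{prop:iso}
There are constants $c,\nu>0$, depending only on $d$, such that the following
statements hold for every network and each of the three families.
\begin{enumerate}
\item[\rm1.] For $\delta\in(0,1]$, $\cR$ can be partitioned into at most
$c\,\delta^{-\nu}$ sets of $D$-diameter at most $\delta$.
\item[\rm2.] $\E[\|g\|^2]\le c\,p$.
\item[\rm3.] For every random vector $\zeta$ in $[-1,1]^p$,
\[
p^{-2}\,\E[\|\zeta\|^2]\le c\,\Big(p^{-2}\sum_{j,k}|\E[\zeta_j\zeta_k]|\Big)^{1/(\nu+1)} .
\]
\end{enumerate}
\end{proposition}
We prove the proposition in Section~\ref{sec:proofiso}. Besides (C$_K$) we will use a
much cruder measure of spatial dependence, the average absolute covariance
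\[
\kappa=\sup_{s,t}\;p^{-2}\sum_{j,k}\big|\E[\zeta^{s,t}_j\zeta^{s,t}_k]\big| .
\]

\subsection{Some examples}
\begin{example}[Null hypotheses]
Let $W$ be a stochastically continuous field on $\R^d$, $d\ge2$, or on the sphere,
whose two-point distributions are invariant under isometries. Let
$Y(u)=f(W(u),e(u))$, where $f$ is measurable and the errors $e(u)$ are iid and
independent of $W$. Put $\psi(z)=\P(f(z,e(u))\le t)$. Then (A) holds for every $X$
independent of $Y$, with $r_t(u,v)=\cov(\psi(W(u)),\psi(W(v)))$. Indeed, $r_t$ is
continuous because $\psi$ can be approximated by bounded continuous functions in $L^2$
of the common law of the $W(u)$. The field $W$ may have long memory or fail to be
ergodic. Trends are allowed in $X$, but not in $Y$.
\end{example}

\begin{example}[Finite range]
Suppose $S$ can be split into $K$ classes, within each of which the pairs $(X_j,Y_j)$
are independent. H\"older's inequality and Hoeffding's lemma give (C$_K$); cf.\
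Janson \cite{Jan}. For a field with finite range of dependence this applies if every
station has at most $K-1$ other stations within that range.
\end{example}

\begin{example}[Functions of Gaussian fields]\label{ex:gauss}
Let $(X,Y)(u)=f(W(u))$, where $f$ is measurable and $W$ is a vector-valued Gaussian
field such that each $W(u)$ is standard normal. Let $K$ be the largest eigenvalue of
the covariance matrix of $(W(u_j))_{j\le p}$. Chen et al.\ \cite[Theorem 1]{CDP} proved that
\[
\E\Big[\prod_jf_j(W(u_j))\Big]\le\prod_j\big(\E[f_j(W(u_j))^K]\big)^{1/K},\qquad f_j\ge0 .
\]
With Hoeffding's lemma this yields (C$_K$). Suppose the stations in $\R^d$ are at least
one unit apart and the covariances of $W$ are $O(|u-v|^{-\mu})$. Bounding $K$ by a row
sum, we get $K=O(1)$ for $\mu>d$ and $K=O(p^{1-\mu/d})$ for $0<\mu<d$.

Every iid alternative arises in this way. Take $W$ continuous and isotropic with range
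less than the minimal distance in $S$, and let $f$ map the normal law to $F$.
\end{example}

\begin{example}[No rate of decay]
Let $(X,Y)$ be jointly stationary on $\R^d$. Assume that the covariance function of
$\1(X(u)\le s,Y(u)\le t)$ vanishes at infinity, uniformly in $s,t$. Then $\kappa\to0$ as
$p\to\infty$, uniformly over networks whose stations are at least one unit apart.
\end{example}

\subsection{Main result}
\begin{theorem}\label{thm:iso}
Let $S$ be any network of $p$ points. Consider the test \eqref{eq:test} with equal weights
and the family $\cR$ belonging to {\rm(A1)}, {\rm(A2)} or {\rm(A3)}. The constants
$c,\nu$ below depend only on $d$.
\begin{enumerate}
\item[\rm1.] The test has level $\alpha$ under {\rm(A)}.
\item[\rm2.] Under an alternative satisfying {\rm(C$_K$)}, its type II error is at most
\[
\frac{c\,K}{\alpha\,p\,T(F)} .
\]
\item[\rm3.] Under any alternative, its type II error is at most
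$c\,\kappa^{1/(\nu+1)}/(\alpha\,T(F))$. In particular, it is consistent for fixed $F$
whenever $\kappa\to0$.
\item[\rm4.] For every $\tau\in(0,1/4]$ there is an iid alternative with $T(F)=\tau$
against which every test of level $\alpha$ under {\rm(A)} has power at most
\[
\min\Big(\alpha+\tfrac12\big(e^{4p\tau}-1\big)^{1/2},\ 2\alpha\,(1+4p\tau)\Big).
\]
\end{enumerate}
\end{theorem}
The first bound in part 4 shows that the order $1/p$ is optimal. The second one shows
that the factor $1/\alpha$ cannot be avoided under (A): for $\alpha\le1/8$, power $1/2$
against this alternative requires $\tau\ge1/(32\alpha p)$.

\begin{proof}
{\bf1.} This is Lemma~\ref{lem:level}.\\
{\bf2. and 3.} For equal weights, Proposition~\ref{prop:iso} gives $G(a)^2\le c/p$ and
$\Delta\le c\,\kappa^{1/(\nu+1)}$. Apply Lemma~\ref{lem:power}.\\
{\bf4.} Take $F=F_\rho$ with $\rho^2=4\tau$, and code the values $0,1$ as signs. The law
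under which all $2p$ signs are independent and fair occurs under (A). The
$\chi^2$-divergence of the alternative from it is $(1+\rho^2)^p-1$. The total variation
distance is at most half the square root of this number, which proves the first bound.

For the second bound, let $p'=p-1$ if $p$ is even and $p'=p$ otherwise. Under the uniform
law on $\{\sigma\in\{-1,1\}^p:|\sum_j\sigma_j|\le1\}$ the signs are centered and have
correlation $-1/p'$. Put $\vartheta=1/(1+\rho^2p')$. Let $\sigma$ follow this law with
probability $1-\vartheta$, and let it have iid components with mean $\rho$, respectively
$-\rho$, with probability $\vartheta/2$ each. The $\sigma_j$ are then centered and
uncorrelated.

Fix $x\in\{-1,1\}^p$ and let $X$ be a non-random field equal to $x$ on $S$. Put
$Y(u_j)=x_j\sigma_j$, and use independent fair signs outside $S$. This pair satisfies (A)
with $r_t=0$. With probability $\vartheta/2$, the vector $(Y_j)$ is drawn from its
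conditional law under the alternative given $(X_j)=x$. Hence the conditional power is at
most $2\alpha/\vartheta\le2\alpha(1+\rho^2p)$ for every $x$.
\end{proof}

\section{Stationary random field at arbitrary locations}\label{sec:stat}
The proof of Proposition~\ref{prop:iso} uses that $\Omega_d$ vanishes at infinity. This
fails for $\Omega_1=\cos$. We now determine what remains of Theorem~\ref{thm:iso} on the
line, and in higher dimensions without rotational symmetry.

\subsection{Technical conditions}
Let $S\subset\R^d$, $d\ge1$.\\[2mm]
{\bf Condition (B): two-point stationarity.} $X$ and $Y$ are independent, and for every
$h\in\R^d$ the law of $(Y(u),Y(u+h))$ does not depend on $u\in\R^d$.\\[2mm]
No continuity is assumed, so nugget effects are allowed. In this section
$\cR=\{(\cos\ip\omega{u_j-u_k}):\omega\in\R^d\}$, and therefore
\begin{equation}\label{eq:norm}
\|w\|=\sup_{\omega\in\R^d}\Big|\sum_jw_j\,e^{i\ip\omega{u_j}}\Big| .
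\end{equation}
Let $\Gamma$ be the compact dual of the discrete group generated by $S$. The characters
$e^{i\ip\omega\cdot}$ separate points, so they form a dense subgroup of $\Gamma$.
Bochner's theorem now shows that (B) implies $H(\cR)$. Moreover,
$\|w\|=\max_{\gamma\in\Gamma}|\sum_jw_j\gamma(u_j)|$, and $|w|\le\|w\|$ by Parseval's identity.

Consider the seminorm
\begin{equation}\label{eq:b}
b(x)=\max\Big\{\ip wx:\ w\in\R^p,\ \sum_jw_j=0,\ \|w\|\le1\Big\},\qquad x\in\R^p.
\end{equation}
Let $w(x)$ be a maximizer, with $w(x)=0$ for constant $x$. By duality, $b(x)$ is the
infimum of the total amplitudes of sums of plane waves which interpolate $x$ on $S$ up to
a constant; see \eqref{eq:dual}. We define the {\em effective sample size} of $S$ by
\[
n(S)=\bar b^{\,2},\qquad\bar b=\E[b(\vep)].
\]
It depends only on the locations and does not decrease when a station is added.
The choice $w=(\frac12,-\frac12,0,\dots,0)$ and the bound $|w|\le\|w\|$ give
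$1/4\le n(S)\le p$.

The {\em interpolation test} rejects independence if
\begin{equation}\label{eq:Q}
\int_0^1\!\!\int_0^1\xi^2(s,t)\,ds\,dt>1/\alpha,\qquad\text{where}\quad
\xi(s,t)=2\,\ip{w(x^s)}{y^t}.
\end{equation}
This statistic is a sample distance covariance in which the vectors $w^s$ of
\eqref{eq:w} are replaced by the solutions of \eqref{eq:b}.

For $f\in[-1,1]^p$, let $\Pi_f$ be the law of independent Bernoulli variables with means
$(1+f_j)/2$.

\begin{proposition}\label{prop:stat}
The following statements hold for every network in $\R^d$.
\begin{enumerate}
\item[\rm1.] Under an iid alternative, $|\E[\xi(s,t)]|\ge2\bar b\,|C_F(s,t)|$ and
$\var(\xi(s,t))\le5$ for all $s,t$.
\item[\rm2.] Let $\eta\in(0,1)$, $\max_j|f_j|\le\eta/8$ and $b(f)<\eta/8$. There is a
$\{0,1\}$-valued field on $\R^d$ with stationary two-point distributions whose law on
$S$ is bounded below by the measure $(1-\eta)\Pi_f$.
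\item[\rm3.] There are probability weights $a$, depending only on $S$, with
$G(a)\le c\log(2p)/\bar b$.
\end{enumerate}
\end{proposition}
The proof is in Section~\ref{sec:proofstat}.

\subsection{Some examples}
\begin{example}[Lattice]
For any $p$ points of a $q\times\dots\times q$ lattice with $N=q^d$ points,
Lemma~\ref{lem:lattice} gives $n(S)\ge c\,p/\log(eN/p)$. Thus $n(S)$ is of order $p$ for
the full lattice, and for any subset containing a fixed proportion of its points.
\end{example}

\begin{example}[Random locations]
Let the locations be iid with a Lebesgue density. Almost surely the vectors $u_j-u_1$,
$j\ge2$, are linearly independent over the rationals. Fix a sign vector $x$. By
Kronecker's theorem we can choose $\omega$ such that $e^{i\ip\omega{u_j-u_1}}$ is
arbitrarily close to $x_jx_1$ for all $j$. Hence $b(x)\le1$ and $n(S)\le1$, however
large $p$ is.

Strict stationarity of both fields does not help here. Let $X$ and $Y$ be the signs of
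$\cos(\ip\omega u+\varphi_1)$ and $\cos(\ip\omega u+\varphi_2)$, with independent uniform
phases. The law of the data is then arbitrarily close to the uniform law on $\{x,-x\}^2$.
So the rejection probabilities of a level $\alpha$ test at $(x,x)$ and $(-x,-x)$ add up to
at most $4\alpha$. Averaging over $x$, we see that a test which is valid conditionally on
the locations has power at most $2\alpha$ against the iid alternative $F_1$, under which
the two maps are identical.
\end{example}

\subsection{Main result}
\begin{theorem}\label{thm:stat}
Let $S$ be any network of $p$ points in $\R^d$.
\begin{enumerate}
\item[\rm1.] The test \eqref{eq:Q} has level $\alpha$ under {\rm(B)}. Under an iid
alternative its type II error is at most $20/(\alpha\,n(S)\,T(F))$.
\item[\rm2.] Let $\eta\in(0,1)$ and $0<\rho\le\eta^2/(16\sqrt{n(S)})$. Every test of
level $\alpha$ under {\rm(B)} has power at most $\alpha+2\eta$ against the iid
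alternative $F_\rho$. If the level is only required when $X$, too, has stationary
two-point distributions, the power against the iid alternative $F_{\rho^2}$ is at most
$\alpha+3\eta$.
\item[\rm3.] There are weights $a$, depending only on $S$, for which the test
\eqref{eq:test} has level $\alpha$ under {\rm(B)} and type II error at most
\[
\frac{c\,K\log^2(2p)}{\alpha\,n(S)\,T(F)}
\]
under every alternative satisfying {\rm(C$_K$)}, for all $K$.
\end{enumerate}
\end{theorem}
For the largest $\rho$ in part 2 we have $T(F_\rho)=\eta^4/(1024\,n(S))$. Parts 1 and 2
therefore identify $1/n(S)$ as the minimax rate under (B), with constants that do not
depend on the network.

\begin{proof}
{\bf1.} The level follows from Lemma~\ref{lem:level} and Markov's inequality, since
$\|w(x^s)\|\le1$. We may assume $n(S)T(F)\ge4/\alpha$, for otherwise the bound exceeds
one. By Proposition~\ref{prop:stat}(1) and \eqref{eq:T}, the $L^2([0,1]^2)$-norm of
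$\E[\xi]$ is at least $\sqrt{n(S)T(F)}$. If the test accepts, the squared norm of
$\xi-\E[\xi]$ is therefore at least $n(S)T(F)/4$. This squared norm has mean at most $5$.\\
{\bf2.} Call a sign vector $x$ good if $b(\rho x)<\eta/8$. By Markov's inequality, $\vep$
is good with probability at least $1-\eta/2$. Since $\bar b\ge1/2$, we also have
$\rho\le\eta/8$. Thus Proposition~\ref{prop:stat}(2) applies to $f=\rho x$ for good $x$.

Under $F_\rho$ we can write $X_j=(1+\vep_j)/2$, and given $\vep=x$ the vector $(Y_j)$ has
law $\Pi_{\rho x}$. Let $\pi(x)$ be the conditional power. For good $x$, let $X$ be
non-random with values $(1+x_j)/2$ on $S$, and let $Y$ be the field from the proposition.
This pair satisfies (B), so $(1-\eta)\pi(x)\le\alpha$. Hence $\pi(x)\le\alpha+\eta$, and
$\E[\pi(\vep)]\le\alpha+2\eta$.

The alternative $F_{\rho^2}$ is obtained by drawing $\vep$ and then two independent
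vectors from $\Pi_{\rho\vep}$. For good $x$, take two independent copies of the field from
the proposition as $X$ and $Y$. Now the conditional power satisfies
$(1-\eta)^2\pi(x)\le\alpha$, and we conclude as before.\\
{\bf3.} Combine Lemmas~\ref{lem:level} and \ref{lem:power} with
Proposition~\ref{prop:stat}(3).
\end{proof}

An infinite set $\{u_1,u_2,\dots\}\subset\R^d$ is a {\em Sidon set}, in the sense of
harmonic analysis on the discrete group $\R^d$, if for some $C<\infty$ and all finitely
supported complex sequences $(z_j)$,
\begin{equation}\label{eq:sidon}
\sum_j|z_j|\le C\sup_{\omega\in\R^d}\Big|\sum_jz_je^{i\ip\omega{u_j}}\Big| .
\end{equation}
The powers of two form a Sidon set, while the squares do not.

\begin{corollary}\label{cor:sidon}
Let $u_1,u_2,\ldots\in\R^d$ be distinct, $S_p=\{u_1,\dots,u_p\}$ and $\alpha\in(0,1)$. The
following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\{u_1,u_2,\dots\}$ is not a Sidon set.
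\item[\rm(ii)] There are tests on $S_p$, of level $\alpha$ under {\rm(B)}, whose power
tends to one against all alternatives with fixed $F$ which satisfy {\rm(C$_K$)} for some
fixed $K$.
\item[\rm(iii)] There are tests on $S_p$, of level $\alpha$ for all independent $X,Y$
which both have stationary two-point distributions, whose power tends to one against
every iid alternative.
\item[\rm(iv)] $n(S_p)\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Rider's theorem \cite{Rider} says that a set is Sidon as soon as \eqref{eq:sidon} holds
with the right-hand side averaged over random signs of the $z_j$. Equivalently, one may
use Gaussian multipliers; see \cite[Section 2]{PisS}. In our notation, the set is Sidon if
$G(a)$ is bounded away from zero over all $p$ and all probability weights $a$. Under (i)
we thus find weights on $S_p$ with $G(a)\to0$, and Lemmas~\ref{lem:level} and
\ref{lem:power} give (ii).

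Clearly (ii) implies (iii). If the non-decreasing sequence $n(S_p)$ is bounded, one
$\rho>0$ serves for all $p$ in Theorem~\ref{thm:stat}(2). Choosing $\eta$ with
$\alpha+3\eta<1$, we see that (iii) implies (iv). Finally, \eqref{eq:sidon} gives
$b(\vep)\le C$, so (iv) implies (i).
\end{proof}

\begin{remark}
The corollary becomes false if two-point stationarity is replaced by strict
stationarity. Choose integers $v_{ij}$, $i,j\ge1$, so sparse that $\{v_{ij}\}$ and
$\{v_{ij}+i\}$ are disjoint Hadamard lacunary sets. Their union is a Sidon set
\cite[Section 5.7]{Rudin}. Let $T_i(h)$ be the sample distance covariance of the pairs
$(X(v_{ij}),Y(v_{ij}+h))$, $j\le J$. Fix an integer $m\ge1/\alpha$ and put
\[
E_h=\big\{T_i(h)>J^{-1/2}\ge T_i(h+i)\ \text{for all }i\le m\big\}.
\]
The events $E_0,\dots,E_m$ are disjoint. They are equally likely if $Y$ is strictly
stationary and independent of $X$, so rejection on the observable event $E_0$ has level
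$\alpha$. Under an iid alternative, $T_i(0)\to T(F)$ and $T_i(i)=O_{\P}(1/J)$, hence
$\P(E_0)\to1$ as $J\to\infty$. We do not have a characterization of the networks which
admit a consistent test under strict stationarity.
\end{remark}

\section{Proof of Proposition~\ref{prop:iso}}\label{sec:proofiso}
\noindent{\bf1.} The identity matrix forms a set of its own. It suffices to obtain diameter
at most $c\,\delta$ for the other sets, since $\delta$ can be rescaled.

{\em Assume {\rm(A2)}.} This case includes (A1). The function $\Omega_d$ is bounded by one
and has Lipschitz constant at most one. The standard estimate for Bessel functions gives
$|\Omega_d(x)|\le c\,x^{-1/2}$ for $d\ge2$. Choose an integer $1\le m\le c\,\delta^{-3}$
such that $|\Omega_d|\le\delta/2$ on $(m\delta,\infty)$. Then $\Omega_d$ varies by at most
$\delta$ on each of the intervals
\begin{equation}\label{eq:int}
[0,\delta],\ (\delta,2\delta],\ \dots,\ ((m-1)\delta,m\delta],\ (m\delta,\infty).
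\end{equation}
On the finite set $I=\{1,\dots,p\}^2\times\{1,\dots,m\}$ define
\[
I_L=\big\{(j,k,l)\in I:\ |L(u_j-u_k)|^2-l^2\delta^2\le0\big\},\qquad L\in\R^{d\times d}.
\]
The defining functions belong to a vector space of dimension at most $d^2+1$. Therefore
the sets $I_L$ form a Vapnik--Chervonenkis class whose index is bounded in terms of $d$.
Dudley's covering theorem states that, for any probability measure and $\eta\in(0,1]$, such
a class splits into at most $(c/\eta)^c$ groups within which all symmetric differences have
measure at most $\eta$. The constant depends only on the index; see
\cite[Section 2.6]{VW} for both facts.

We take the uniform measure on $I$ and $\eta=\delta^2/m$. The number of groups is then at
most $c\,\delta^{-\nu}$ for some $\nu=\nu(d)$. If $L$ and $L'$ are in the same group,
$I_L$ and $I_{L'}$ differ in at most $\delta^2p^2$ triples. Hence for all but $\delta^2p^2$
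pairs $(j,k)$, the numbers $|L(u_j-u_k)|$ and $|L'(u_j-u_k)|$ lie in the same interval
\eqref{eq:int}. The corresponding matrices satisfy $D(R,R')^2\le\delta^2+4\delta^2$.

{\em Assume {\rm(A3)}.} Put $\theta_{jk}=\arccos|\ip{u_j}{u_k}|\in[0,\pi/2]$. Then
$P_\ell(\ip{u_j}{u_k})=\pm P_\ell(\cos\theta_{jk})$, where the sign depends only on
$(j,k)$ and the parity of $\ell$. Hilb's formula \cite[Theorem 8.21.6]{Sze} gives
\[
\sup_{0\le\theta\le\pi/2}\Big|P_\ell(\cos\theta)-
\Big(\frac{\theta}{\sin\theta}\Big)^{1/2}J_0\big((\ell+\tfrac12)\theta\big)\Big|
\le c\,\ell^{-3/2},\qquad\ell\ge1 .
\]
The previous argument applies to the matrices $(J_0(\lambda\theta_{jk}))$, $\lambda\ge0$,
with the sets $\{(j,k,l):\lambda\theta_{jk}-l\delta\le0\}$ in place of $I_L$. Group the
integers $\ell>1/\delta$ by their parity and by the group of $\lambda=\ell+1/2$. Since
$\theta/\sin\theta\le\pi/2$, the resulting sets of matrices have diameter at most
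$c\,\delta$. Each $\ell\le1/\delta$ forms a set of its own.\\[2mm]
{\bf2.} For $R,R'\in\cR$, the eigenvalues $h_j$ of $R-R'$ satisfy $\sum_jh_j=0$ and
$\sum_jh_j^2=p^2D(R,R')^2$. Thus $g^\top(R-R')g$ has the law of $\sum_jh_j(g_j^2-1)$. We
have $\E[\exp(z(g_1^2-1))]\le\exp(2z^2)$ for $|z|\le1/4$, and therefore, for $R\ne R'$,
\[
\E\Big[\exp\Big(\frac{|g^\top(R-R')g|}{4p\,D(R,R')}\Big)\Big]\le2e^{1/8}.
\]
So the increments of the continuous process $R\mapsto g^\top Rg$ have Orlicz norm at most
$c\,p\,D(R,R')$ for the function $e^x-1$. The $D$-diameter of $\cR$ is at most $2$. The
chaining bound for Orlicz norms \cite[Corollary 2.2.5]{VW} and part 1 yield
\[
\E\Big[\sup_{R,R'\in\cR}|g^\top(R-R')g|\Big]
\le c\,p\int_0^2\log(1+c\,\delta^{-\nu})\,d\delta\le c\,p .
\]
Let $R'$ be the identity matrix and add $\E[|g|^2]=p$.\\[2mm]
{\bf3.} Write $\kappa_0=p^{-2}\sum_{j,k}|\E[\zeta_j\zeta_k]|\le1$. We may assume
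$\kappa_0>0$, since otherwise $\zeta=0$ a.s. By the Cauchy--Schwarz inequality,
$|\zeta^\top(R-R')\zeta|\le p^2D(R,R')$. For each fixed $R\in\cR$, the variable
$\zeta^\top R\zeta$ is non-negative and has mean at most $p^2\kappa_0$. Pick one matrix from
each set of the partition in part 1, and bound the maximum over these matrices by the sum.
We obtain
\[
p^{-2}\,\E[\|\zeta\|^2]\le\delta+c\,\delta^{-\nu}\kappa_0 .
\]
The choice $\delta=\kappa_0^{1/(\nu+1)}$ completes the proof.\qed

\section{Proof of Proposition~\ref{prop:stat}}\label{sec:proofstat}
\noindent{\bf1.} Fix $s,t$ and write $x=x^s$, $y=y^t$, $\xi=\xi(s,t)$ and $q=F(s,1)$. If
$q\in\{0,1\}$, both $\xi$ and $C_F(s,t)$ vanish. Otherwise put
\[
\lambda=\frac{C_F(s,t)}{q(1-q)}=\P(y_1=1\mid x_1=1)-\P(y_1=1\mid x_1=0)\in[-1,1].
\]
Given $x$, the $y_j$ are independent with means $\text{const}+\lambda x_j$. The components
of $w(x)$ sum to zero and $|w(x)|\le1$. Hence
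\begin{equation}\label{eq:cond}
\E[\xi\mid x]=2\lambda\,b(x),\qquad\var(\xi\mid x)\le1 .
\end{equation}
Let $x'$ be an independent copy of $x$. Then $x-x'$ has the law of $\vep\circ z$, where
$z$ is independent of $\vep$ and has iid Bernoulli components with mean $2q(1-q)$. The
triangle inequality and Jensen's inequality give
\[
2\,\E[b(x)]\ge\E[b(\vep\circ z)]\ge2q(1-q)\,\bar b .
\]
This proves the bound for the mean.

Let $x^{(j)}$ be $x$ with $x_j$ replaced by $x_j'$. By \eqref{eq:b},
$b(x)-b(x^{(j)})\le w_j(x)(x_j-x_j')$. The Efron--Stein inequality therefore yields
\[
\var(b(x))\le\sum_j\E\big[(b(x)-b(x^{(j)}))_+^2\big]\le\E[|w(x)|^2]\le1 .
\]
Together with \eqref{eq:cond} this gives $\var(\xi)\le4+1$.\\[2mm]
{\bf2.} {\em First we interpolate $f$ by plane waves.} Let $\mathcal V$ be the set of
vectors $(\cos(\ip\omega{u_j}+\varphi))_{j\le p}$, $\omega\in\R^d$, $\varphi\in\R$. Its
support function is $\|\cdot\|\ge|\cdot|$. Hence the convex set
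$\mathcal C=\conv\mathcal V+\R\,(1,\dots,1)$ contains a neighborhood of the origin, and its
polar is the feasible set in \eqref{eq:b}. By the bipolar theorem the closure of
$\mathcal C$ is $\{b\le1\}$. A convex set in $\R^p$ contains the interior of its closure, so
\begin{equation}\label{eq:dual}
b(x)<r\quad\Longrightarrow\quad x\in r\conv\mathcal V+\R\,(1,\dots,1).
\end{equation}
We apply this to $f$ with $r=\eta/8$. There are a constant $f_0$ and a random pair
$(\omega,\varphi)$ with finitely many values such that the fields
\[
V(u)=r\cos(\ip\omega u+\varphi),\qquad V'(u)=r\sin(\ip\omega u+\varphi)
\]
and the function $m(u)=\E[V(u)]$ satisfy $f_j=f_0+m(u_j)$ for all $j$. In particular,
$|f_0|\le2r\le1/4$.

{\em Next we restore stationarity on an event of probability $\eta$.} Put
\[
l_1=\frac{3(1-\eta)}\eta,\qquad
\sigma^2=1-\eta+\frac{\eta\,l_1^2}3=\frac{(1-\eta)(3-2\eta)}\eta,\qquad
l_2=\Big(\frac{3\sigma^2}\eta\Big)^{1/2}.
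\]
Both $l_1$ and $l_2$ are at most $3/\eta$. With a fair sign $\pm$, and all choices
independent, define the field
\[
Z=\begin{cases}
m&\text{with probability }1-\eta,\\
-l_1m&\text{with probability }\eta/3,\\
l_2(V-m)&\text{with probability }\eta/3,\\
\pm\,l_2V'&\text{with probability }\eta/3.
\end{cases}
\]
Then $|Z|\le6r/\eta=3/4$ and $\E[Z(u)]=0$. For all $u,v\in\R^d$,
\begin{align*}
\E[Z(u)Z(v)]&=\sigma^2\big(m(u)m(v)+\cov(V(u),V(v))+\E[V'(u)V'(v)]\big)\\
&=\sigma^2r^2\,\E[\cos\ip\omega{u-v}].
\end{align*}
Given $Z$, let $Y(u)$, $u\in\R^d$, be independent Bernoulli variables with means
$(1+f_0+Z(u))/2\in[0,1]$. The mean of $Y(u)$ is constant, and $\E[Y(u)Y(v)]$ depends only
on $u-v$. For a binary field these moments determine the two-point distributions. In the
first of the four cases, the conditional law of $Y$ on $S$ is $\Pi_f$.\\[2mm]
{\bf3.} Extend the norm \eqref{eq:norm} to $\mathbb C^p$ by the same formula. We use
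Pisier's bound for the Gaussian projection \cite[Theorem 2.5]{PisV}, together with John's
theorem. If $\Phi$ maps $\R^p$ measurably into the unit ball of a normed space of real
dimension $2p$, and $z_k=\E[g_k\Phi(g)]$, then
\[
\E\Big[\Big\|\sum_kg_kz_k\Big\|\Big]\le c\log(2p).
\]
Take $\Phi(g)=w(\vep)$ with $\vep_k=\operatorname{sign}(g_k)$, and write $z_{kj}$ for the
$j$th component of $z_k$. The $|g_k|$ are independent of $\vep$, so
\[
\sum_kz_{kk}=\sqrt{2/\pi}\;\E[\ip{w(\vep)}\vep]=\sqrt{2/\pi}\;\bar b .
\]
We remove the off-diagonal entries by averaging over $\Gamma$, as in
\cite[Section 2]{PisS}. For $\gamma\in\Gamma$, the diagonal matrix $D_\gamma$ with entries
$\gamma(u_j)$ is an isometry of $(\mathbb C^p,\|\cdot\|)$. The contraction principle,
applied to the real and imaginary parts of $\overline{\gamma(u_k)}$, gives
\[
\E\Big[\Big\|\sum_kg_k\,\overline{\gamma(u_k)}\,D_\gamma z_k\Big\|\Big]\le c\log(2p).
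\]
The Haar integral of the vector inside the norm is $(z_{jj}g_j)_{j\le p}$, because the
locations are distinct. By Jensen's inequality and the symmetry of $g$, the weights
$a_j=|z_{jj}|/\sum_k|z_{kk}|$ satisfy $G(a)\le c\log(2p)/\bar b$.\qed

\appendix
\section{The effective sample size of a subset of a lattice}
\begin{lemma}\label{lem:lattice}
If $S$ consists of $p\ge2$ points of $\{0,\dots,q-1\}^d$, or of a translated and dilated
copy of this set, and $N=q^d$, then $n(S)\ge c\,p/\log(eN/p)$.
\end{lemma}
\begin{proof}
Translations and dilations do not change $n(S)$. Since $n(S)\ge1/4$, we may assume
$p\ge30$. Let $\mathcal D$ consist of the vectors $\pm(\cos\ip\omega{u_j})_j$ and
$\pm(\sin\ip\omega{u_j})_j$ with $\omega\in\frac{2\pi}{8dq}\mathbb Z^d$. It has at most
$m=4(8d)^dN$ elements. By Bernstein's inequality, the partial derivatives of
$\sum_jw_je^{i\ip\omega{u_j}}$ are bounded by $q\|w\|$. Hence
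\[
\max_{v\in\mathcal D}\ip wv\ge\frac{1-\pi/8}{\sqrt2}\,\|w\|\ge\frac{\|w\|}3,
\qquad\text{so that}\quad\conv\mathcal V\subset3\conv\mathcal D .
\]
At least $2^{p-1}$ sign vectors $x$ satisfy $b(x)<2\bar b$. By \eqref{eq:dual}, each of
them has the form $x_j=x_0+6\bar b\,v_j$ with $x_0\in\R$ and $v\in\conv\mathcal D$.

We count these vectors by Maurey's empirical method \cite{PisM}. Put
$k=\lceil576\,\bar b^{\,2}\rceil\le580\,n(S)$. Sampling $k$ times from a distribution on
$\mathcal D$ with mean $v$, we find an average $v'$ of $k$ elements of $\mathcal D$ with
$|v-v'|^2\le p/k$. Then $x$ differs from the sign pattern of $(x_0+6\bar b\,v'_j)_j$ in at
most $36\bar b^{\,2}p/k\le p/16$ places. There are at most $(e(1+m/k))^k$ such averages,
and each gives at most $p+1$ patterns as $x_0$ varies. A Hamming ball of radius $p/16$ has
at most $(16e)^{p/16}$ points. Consequently
\[
2^{p-1}\le(p+1)\,(16e)^{p/16}\,\big(e(1+m/k)\big)^k ,
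\]
which for $p\ge30$ implies $0.3\,p\le k\log(e(1+m/k))$.

If $k\ge p$, the claim is clear. Otherwise $z=p/k$ satisfies
$0.3z\le\log(2em/p)+\log z$. Since $\log z\le0.15z+1$, we get $z\le c\log(eN/p)$.
\end{proof}

\end{document}
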